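# Asymptotically Exact Metering and Population Limits for Demand Side Management under Critical Peak Pricing

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Under critical peak pricing, consumers who take turns shifting load can keep the price low for everyone. We determine how much metering this requires when loads are random. There are $N$ identical consumers with discount factor $\delta$ and finitely many consumption patterns, and none is willing to shift every day. Loads are independent, have full support on a finite set, and statistically identify the chosen pattern. The utility reads and publishes at most $M$ loads per day and cannot levy fines. We study perfect public equilibria as $\delta\to1$, with $(1-\delta)\ln N\to\lambda$ and $N\ge(1-\delta)^{-10}$. For every strictly individually rational target whose mean load is below the price threshold, we find two sharp limits. If $\lambda$ exceeds an explicit exponent $\Lambda$, the target cannot be sustained even when all meters are read. If $\lambda<\Lambda$, the threshold number of daily readings is $\Gamma\cdot(1-\delta)N$ to first order. Here $\Gamma$ is the value of a one-consumer optimization problem, and it has order $1/(\Lambda-\lambda)$. The threshold is attained by a nonstationary mechanism that reads a consumer's meter more often as that consumer's record worsens.

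***Keywords—Smart Grids; Demand Side Management; Critical Peak Pricing; Repeated Games; Imperfect Monitoring; Large Deviations.***

## I. INTRODUCTION

*Demand Side Management (DSM)* seeks to move electricity use away from peak hours. Under *Critical Peak Pricing (CPP)*, everyone pays a high price when the total peak load crosses a threshold. A low price is therefore a public good, paid for by the discomfort of those who shift.

Song, Xiao and van der Schaar [1] proposed sustaining it through repeated interaction. Their mechanism keeps an account of each consumer's future burden and rotates the duty to shift. Loads are deterministic, and just enough consumers shift. Any refusal thus raises the price and is detected at once.

With random loads, one household has almost no effect on the price, so meters must be read. A bad reading does not prove a refusal, however. In a large population, some obedient consumer will have a long run of bad readings. Once that consumer can be given no further duties, the only remaining sanction is a high price for everyone. We ask how large the population can be, and how many meters must be read.

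### *A. Related Work*

Equilibria under imperfect public monitoring are described by promised continuation values [2], and the folk theorem [3] applies to a fixed population as $\delta\to1$. Efficient turn-taking with a two-valued signal is studied in [4]. Anti-folk theorems show that, at fixed patience, noise makes individuals negligible in large populations [5]-[7].

The closest work is that of Sugaya and Wolitzky [8], who vary population, patience and information together in general games. If the monitoring structure carries information $K$ per period, cooperation fails when $(1-\delta)N/K\to\infty$. A folk theorem holds under uniform random auditing when $(1-\delta)N\ln N/K\to0$. These conditions differ by a logarithmic factor. With at most $N$ audits per period, the second also forces $(1-\delta)\ln N\to0$.

Our class of games is narrower, and our audits may depend on history. In this setting we remove the logarithm, identify the leading constant, and treat positive limits of $(1-\delta)\ln N$.

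TABLE I. COMPARISON WITH EARLIER RESULTS

| | Games | Monitoring | Impossible | Achievable |
|---|---|---|---|---|
| [3] | General, fixed $N$ | Fixed, noisy | – | $\delta\to1$ |
| [8] | General | Fixed, noisy | $K\ll(1-\delta)N$ | $K\gg(1-\delta)N\ln N$ |
| This paper | CPP, in regime (3) | Adaptive, noisy | $\lambda>\Lambda$, or $M$ below $\Gamma\cdot(1-\delta)N$ | $\lambda<\Lambda$ and $M$ above $\Gamma\cdot(1-\delta)N$ |

Several ingredients are borrowed. Auditing agents with bad records more often is an idea from tax and environmental enforcement [9][10]. Our exponent is a controlled version of the local adjustment coefficient of ruin theory [11]. The impossibility proofs use the second moment method for mixtures [12] and an influence bound of the kind found in [6].

### *B. Our Contributions*

Under Assumptions 1 and 2 and the scaling (3) below, we prove the following for perfect public equilibria.

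- *Population limit:* The critical population size is $\exp((\Lambda+o(1))/(1-\delta))$, with $\Lambda$ given by (5).
- *Reading budget:* Below this size, the threshold for $M/((1-\delta)N)$ is the constant defined in (7).
- *Cost of approaching the limit:* That constant lies between two positive multiples of $1/(\Lambda-\lambda)$.
- *Optimal mechanism:* An exactly incentive-compatible mechanism works with any budget above the threshold. It reads a vanishing fraction of the meters and charges everyone the same price.

Section II gives the model, Section III the results and the mechanism, and Section IV an example. Section V concludes. Proofs are in the Appendix.

## II. SYSTEM MODEL

### *A. Energy Scheduling Game*

On each day $t=0,1,\ldots$, consumer $i\in\{1,\ldots,N\}$ privately chooses a consumption pattern $a_i$ from a finite set $\mathcal A$. Pattern $0$ is the desired one. Pattern $a$ causes discomfort $d(a)$, with $d(0)=0$.

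The resulting peak load $y_i$ lies in a finite set $\mathcal Y\subset[0,\infty)$ and has distribution $P_a$, with mean $\ell(a)$. Given the patterns, loads are independent across consumers and days. We extend $d$, $\ell$ and $P$ linearly to $z\in\mathbb R^{\mathcal A}$; for example, $P_z=\sum_a z_aP_a$. We write $E_a$ for expectation when the consumer's load has law $P_a$.

*Assumption 1:* The distributions $P_a$ have full support and are linearly independent.

Consequently there are a constant $A$ and tests $\chi_a:\mathcal Y\to[0,1]$ such that

$$E_a\chi_a=\tfrac12,\qquad E_b\chi_a=\tfrac12+\tfrac1A\quad(b\ne a).\tag{1}$$

### *B. Critical Peak Pricing and Discomfort*

The peak price is $p_{Hi}$ if $\sum_i y_i>NL$, and $p_{Lo}<p_{Hi}$ otherwise. Expected daily energy use does not depend on the pattern, so we omit the bill at the low price. The daily cost is

$$d(a_i)+(p_{Hi}-p_{Lo})\,y_i\,\mathbf 1\{\text{the price is high}\}.$$

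Put $B=(p_{Hi}-p_{Lo})\ell(0)$ and $d_{\max}=\max_a d(a)$.

*Assumption 2:* $\ell(0)>L$, and $c_0:=\min_{a\ne0}d(a)-B>0$.

The second condition corresponds to the medium-discomfort condition in [1]: shifting every day is worse than paying the high price. Costs are averaged over days with weights $(1-\delta)\delta^t$. Throughout,

$$\varepsilon=(1-\delta)/\delta .$$

### *C. Meter Reading*

After the patterns are chosen, the DSM center draws a set of at most $M$ meters. The law of this set may depend on the public history. Given that history, the draw is independent of the day's patterns and loads. The selected consumers' loads for that day are published, together with the price. Public lotteries are available before the choices and after the readings.

A *mechanism* consists of a reading rule and public strategies, possibly mixed. It is *Incentive-Compatible (IC)* if the strategies form a perfect public equilibrium.

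### *D. Problem Formulation*

A *target* is a probability distribution $\alpha$ on $\mathcal A$ with

$$\ell(\alpha)<L,\qquad g^*:=d(\alpha)<B.$$

Assumption 2 gives $g^*>0$. Let $\alpha^t$ be the empirical distribution of patterns on day $t$. The *loss* of a mechanism is

$$(1-\delta)\sum_t\delta^t\,E\|\alpha^t-\alpha\|,\tag{2}$$

where $\|\cdot\|$ is the $\ell_1$ norm. We fix the stage game and the target, and consider sequences $(N,\delta,M)$ with

$$\delta\to1,\qquad(1-\delta)\ln N\to\lambda\in[0,\infty),\qquad N\ge(1-\delta)^{-10}.\tag{3}$$

The last condition eventually holds automatically if $\lambda>0$. The target is *sustainable* if the infimum of the loss over IC mechanisms tends to zero.

## III. OPTIMAL STRATEGIES

### *A. Benchmark – Reading Every Meter*

In the one-shot game, pattern $0$ has expected cost at most $B$ and is strictly dominant. Repeating it is always IC, and no equilibrium continuation cost exceeds $B$. What matters is how unlikely it can be made that bad luck drives a consumer's continuation cost up to $B$.

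For $a\in\mathcal A$, define the compact set

$$Z_a=\Big\{z\in\mathbb R^{\mathcal A}:\ \sum_bz_b=1,\ \ z_b\ge0\ (b\ne a),\ \ P_z\ge0\Big\}.$$

The weight $z_a$ may be negative. With $\mathrm{KL}$ denoting relative entropy, put, for $0<g,e\le B$,

$$h(g)=\max_a\ \inf_{z\in Z_a,\ d(z)<g}\frac{\mathrm{KL}(P_z\|P_a)}{g-d(z)},\tag{4}$$

$$V(e)=\int_e^Bh(g)\,dg,\qquad\Lambda=V(g^*).\tag{5}$$

The function $h$ is finite and nonincreasing. Also $h(B)>0$, because for $a\ne0$ the constraint $d(z)\le B$ keeps $P_z$ away from $P_a$.

*Theorem 1 (Population Limit):* Under Assumptions 1 and 2 and (3), if $\lambda>\Lambda$, the target is not sustainable, even with $M=N$.

*Proof:* See Appendix A. □

For $\lambda<\Lambda$, define $e_\lambda\in(g^*,B]$ by $V(e_\lambda)=\lambda$. The proof shows that almost all continuation costs must stay below $e_\lambda+o(1)$. The remaining distance to $B$ is needed for the unluckiest consumers.

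### *B. The Minimal Reading Budget*

The budget is determined by a problem that involves neither $N$ nor $\delta$. A *plan* $\Pi$ with *ceiling* $e$ consists of:

- a finite set of standings $s$, with levels $g(s)\in[0,e]$;
- recommendation lotteries $\sigma_s$ on $\mathcal A$;
- reading rates $k(s,a)\ge0$, and probabilities $R(s'|s,a,y)$ for the standing after a reading;
- rates $F(s,s')\ge0$ of transitions made without a reading;
- an invariant probability distribution $m$ for the total rates

$$q(s,s')=F(s,s')+\sum_{a,y}\sigma_s(a)k(s,a)P_a(y)R(s'|s,a,y).$$

Write $(q\varphi)(s)=\sum_{s'}q(s,s')(\varphi(s')-\varphi(s))$. Invariance means that $\sum_sm(s)(q\varphi)(s)=0$ for every $\varphi$.

The plan's errors in promise keeping and in incentives are

$$\begin{aligned}r(s)&=g(s)-d(\sigma_s)-(qg)(s),\\ \iota(s,a)&=\max_b\Big\{d(a)-d(b)-k(s,a)\sum_{y,s'}(P_b(y)-P_a(y))R(s'|s,a,y)g(s')\Big\}\ge0.\end{aligned}\tag{6}$$

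Draw $s\sim m$ and $a\sim\sigma_s$. The plan's *profile* $\alpha(\Pi)$ is the law of $a$. Its *reading rate* is $\gamma(\Pi)=Ek(s,a)$, and its *defect* is $E[|r(s)|+\iota(s,a)]$. Define

$$\Gamma(e)=\lim_{\eta\downarrow0}\ \inf\{\gamma(\Pi):\ \text{ceiling }e,\ \text{defect}\le\eta,\ \|\alpha(\Pi)-\alpha\|\le\eta\}.\tag{7}$$

For fixed standings and levels, the minimization is a linear program in the flows $m\sigma$, $m\sigma k$, $m\sigma kR$ and $mF$.

Let $\gamma_\infty=\liminf M/((1-\delta)N)$.

*Theorem 2 (Necessary Budget):* Under Assumptions 1 and 2 and (3), if $\lambda<\Lambda$ and $\gamma_\infty<\Gamma(e_\lambda)$, the target is not sustainable.

*Proof:* See Appendix B. □

*Theorem 3 (Sufficient Budget):* Under Assumptions 1 and 2 and (3), if $\lambda<\Lambda$ and $\gamma_\infty>\Gamma(e_\lambda)$, the target is sustainable.

*Proof:* See Appendix C. □

*Theorem 4 (Size of the Budget):* Under Assumptions 1 and 2, there is a constant $C$, depending only on the stage game and the target, such that

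$$\frac{(g^*)^2}{16\,d_{\max}(e-g^*)}\le\Gamma(e)\le\frac C{e-g^*}\qquad(g^*<e\le B).$$

Hence $\Gamma(e_\lambda)=\Theta(1/(\Lambda-\lambda))$, uniformly over $0\le\lambda<\Lambda$.

*Proof:* See Appendix D. □

Since $\Gamma(e_\lambda)$ is finite, the exponent in Theorem 1 is sharp. Since it is positive, the price alone never suffices in regime (3).

### *C. Nonstationary DSM Mechanism*

The mechanism runs a nearly optimal plan and repairs its errors through occasional holidays and probation. Probation uses the following contracts.

*Lemma 1:* If $0<g\le B$ and $0<\theta<h(g)$, there are $a\ne0$ and $X:\mathcal Y\to\mathbb R$ with

$$d(a)+E_aX=g,\qquad d(b)+E_bX>g\quad(b\ne a),\qquad E_ae^{\theta X}<1.$$

*Proof:* See Appendix C. □

Fix a plan with ceiling $e<e_\lambda$. Put $\xi=(e_\lambda-e)/4$ and $e_1=e+3\xi$. Suppose its defect is at most $\eta\in(0,1]$, where $\sqrt\eta\le\xi$.

Because $V(e_1)>\lambda$, we can choose $e_1=x_0<\dots<x_J=\bar x<B$ and $\theta_1\ge\dots\ge\theta_J$ with

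$$h(B)/2\le\theta_j<h(x_j),\qquad\sum_j\theta_j(x_j-x_{j-1})>\lambda.\tag{8}$$

For $0<x\le\bar x$, take the least $j\ge1$ with $x\le x_j$ and put $\theta(x)=\theta_j$. Apply Lemma 1 to $(x_j,\theta_j)$, and subtract $x_j-x$ from $X$. Call the resulting contract $(a_x,X_x)$.

The exponential inequality bounds $X_x$ above, and its mean then bounds it below. Thus $|X_x|\le\bar X$ for a constant $\bar X$ depending only on the stage game. Set

$$K=\max\{4\bar X,\ 2\bar X^2/c_0\},\qquad n=\lceil2\bar X/(B-\bar x)\rceil,$$

$$\tilde r(s)=r(s)+\sqrt\eta-\frac A2\sum_a\sigma_s(a)(\iota(s,a)+\eta).$$

A consumer's state consists of a standing $s$, a mode and an account $x$. In *regular* mode the account is $x_s=g(s)+\sqrt\eta$. On *holiday* it is $x_s/2$. On *probation* it starts at $x_s+\xi$ and varies. Table II gives the rules.

TABLE II. DSM WITH TARGETED READINGS

Repeat the following steps.

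1. **Pauses.** An account $x>\bar x$ is an *alarm*. For each alarm, hold $n$ pause days, on which everyone is told to play $0$ and no meter is read. Replace that account by $B-\delta^{-n}(B-x)$.
2. **Working day.** Treat the consumers independently.
   - *Regular:* Recommend $a\sim\sigma_s$. After the choices, draw one of the following mutually exclusive events, or none.
     - With probability $\varepsilon k(s,a)$, read the meter and move according to $R$.
     - With probability $\varepsilon F(s,s')$, move to $s'$.
     - With probability $\varepsilon A(\iota(s,a)+\eta)/\xi$, read $y$, and start probation with probability $\chi_a(y)$.
     - With probability $\varepsilon\tilde r(s)^+/\xi$, start probation.
     - With probability $2\varepsilon\tilde r(s)^-/x_s$, start a holiday.
   - *Holiday:* Recommend $0$. Return to regular standing $s$ with probability $\varepsilon$.
   - *Probation:* Recommend $a_x$. With $w=x_s+2\xi-x$, read the meter with probability $\kappa=K\varepsilon/\max\{w,K\varepsilon\}$. After a reading $y$, set $x'=x+\varepsilon X_x(y)/\kappa$. If $x'\le x_s+\xi/2$, restart probation with probability $(x'-x_s)/\xi$, and otherwise return to regular standing $s$.
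3. **Resets.** Independently, with probability $\varepsilon^3$, give each consumer a regular standing drawn from $m$.

### *D. DSM Implementation*

The center stores one state per consumer. Regular consumers are read at intervals of order $1/(1-\delta)$ days. Readings become more frequent as a probation account rises, and only a vanishing fraction of consumers are read daily.

A safeguard, specified in Appendix C, switches permanently to pattern $0$ if the population becomes atypical or more than $M$ meters are selected. The budget therefore holds on every day.

## IV. NUMERICAL EXAMPLE

Take two patterns, with $d(1)=D$, and two load values. Suppose the low load has probability $1/2$ after shifting and $p_0<1/2$ otherwise. Put $\varsigma=1/(1-2p_0)$. The unbiased estimate $\hat a$ of the action is $1+\varsigma$ after a low load and $1-\varsigma$ after a high one.

The contract with a binding incentive constraint is $X=x-D\hat a$. Under daily reading it gives

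$$x'=\frac{x-(1-\delta)D\hat a}{\delta}.$$

This is the account update of [1], with the action replaced by its estimate.

By the variational formula for relative entropy, $h(g)$ is the positive root of

$$e^{h(g-D)}\cosh(hD\varsigma)=1.$$

Since $\ln\cosh u\le u^2/2$,

$$\Lambda\ge\frac{(1-g^*/D)^2-(1-B/D)^2}{\varsigma^2}.$$

Let $g^*/D=0.25$ and $B/D=0.85$. Using also $\ln\cosh u\ge u^2/2-u^4/12$, we obtain the following values.

| $p_0$ | $\Lambda$ | $\Lambda/(1-\delta)$ at $\delta=0.995$ |
|---|---|---|
| 0.3 | 0.086 to 0.093 | 17.2 to 18.6 |
| 0.4 | 0.0216 to 0.0220 | 4.3 to 4.4 |

The last column is only the leading term of the critical $\ln N$, not a finite-population guarantee. It illustrates how strongly the limit depends on load noise.

## V. CONCLUSIONS

In the noisy CPP game, patience limits cooperation in two ways. It caps $\ln N$ at about $\Lambda/(1-\delta)$. Below that cap, it fixes the daily reading budget at about $\Gamma(e_\lambda)(1-\delta)N$.

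We have not found a closed form for $\Gamma$, and we do not decide the equality cases $\lambda=\Lambda$ and $\gamma_\infty=\Gamma(e_\lambda)$. The results also do not cover heterogeneous consumers, secret audits, meters that report past days, or populations smaller than (3) allows.

## APPENDIX

### *A. Proof of Theorem 1*

Consider IC mechanisms whose losses tend to zero. Constants $C$ in this subsection do not depend on $N$ or $\delta$.

Let $\mathcal H_t$ be the public history when day-$t$ patterns are chosen. Given $\mathcal H_t$, let $g_i^t\in[0,B]$ be consumer $i$'s continuation cost, and let $\pi_t$ be the probability of a high price. By full support, $i$'s expected surcharge under any pattern is at most $C\pi_t$. With $X=(g_i^{t+1}-g_i^t)/\varepsilon$, equilibrium therefore gives, conditionally on $\mathcal H_t$,

$$d(b)+E_bX\ge g_i^t-C\pi_t\ \text{ for all }b,\qquad d(a)+E_aX\le g_i^t\tag{9}$$

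for every $a$ played with positive probability. Since $\ell(\alpha)<L$, vanishing loss and the law of large numbers give, for each fixed $\tau$,

$$\varepsilon\sum_{t\le\tau/\varepsilon}E\big[\pi_t+\|\alpha^t-\alpha\|\big]\to0.\tag{10}$$

*Lemma 2:* If $0<e<B$ and $V(e)<\lambda$, then for every fixed $\tau$,

$$\max_{t_0\le\tau/\varepsilon}\ \frac1N\sum_i\Pr(g_i^{t_0}>e)\to0.$$

*Proof:* We give one consumer a run of bad luck and show that the population hides it.

Choose $e_0<e$ with $V(e_0)<\lambda$. Choose a partition $e_0=u_0<\dots<u_J=B$ and numbers $\vartheta_j>h(u_{j-1})$ such that

$$\lambda':=\sum_j\vartheta_j(u_j-u_{j-1})<\lambda.$$

Fix $\lambda''\in(\lambda',\lambda)$. By (4), for each $j$ and $a$ there is $z=z(j,a)\in Z_a$ with

$$d(z)<u_{j-1},\qquad\mathrm{KL}(P_z\|P_a)\le\vartheta_j(u_{j-1}-d(z)).$$

Define a measure $Q_i$ on complete histories by changing only $i$'s loads. If $g_i^{t_0}\le e$, change nothing. Otherwise start an auxiliary account $w=e_0$ on day $t_0$. When $w\in[u_{j-1},u_j)$ and $i$ plays $a$, draw $y_i$ from $P_z$ with $z=z(j,a)$, and increase $w$ by $\varepsilon(w-d(z))$. Stop when $w\ge B$, or earlier if the accumulated likelihood ratio exceeds $e^{\lambda''/\varepsilon}$. Let $L_i$ be the final likelihood ratio.

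Only finitely many $z$ are used, so the procedure lasts at most $T\le C/\varepsilon$ days. Along any path its conditional relative entropies sum to at most $\lambda'/\varepsilon+C$. Under $Q_i$, the log likelihood ratio is this sum plus a martingale with bounded increments. By Kolmogorov's inequality, early stopping has probability at most $C\varepsilon$.

Multiplying (9) by the weights $z_b$ gives $E_zX\ge g_i^t-d(z)-C\pi_t$. A negative $z_a$ is allowed because both bounds hold for $a$. Hence, under $Q_i$ and until stopping, the process $\delta^{t-t_0}(g_i^t-w^t)$ has conditional increments of mean at least $-C\varepsilon\pi_t$. It starts above $e-e_0$. It ends at or below $0$ if $w\ge B$, and at or below $B$ otherwise. Thus

$$(e-e_0)\Pr(g_i^{t_0}>e)\le C\varepsilon+C\,E[L_iY],\qquad Y=\varepsilon\sum_{t_0\le t<t_0+T}\pi_t\le C.\tag{11}$$

Under the original measure, loads are independent given the past and the current patterns. For $i\ne i'$, the product of the two likelihood ratio processes is therefore a martingale, so $EL_iL_{i'}=1$. Also $EL_i=1$ and $EL_i^2\le Ce^{\lambda''/\varepsilon}=o(N)$. It follows that $N^{-1}\sum_iL_i\to1$ in $L^2$, uniformly in $t_0$. Average (11) over $i$ and apply (10). □

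If $\lambda>\Lambda$, choose $e<g^*$ with $V(e)<\lambda$. By Lemma 2, the average expected initial cost is at most $e+o(1)$. Vanishing loss makes the average discomfort alone $g^*+o(1)$, a contradiction. □

### *B. Proof of Theorem 2*

*Lemma 3:* For $0\le\beta<1$, a plan with ceiling $e$ can be changed into one with ceiling $(1-\beta)e$. Its reading rate and defect do not increase, and its profile moves by at most $2\beta$.

*Proof:* First replace readings under recommendation $0$ by equivalent transitions without readings. This preserves $q$ and makes $\iota(s,0)=0$. Next multiply the levels and the probabilities $\sigma_s(a)$, $a\ne0$, by $1-\beta$. Give the remaining probability to $0$, and divide $k$ by $1-\beta$. Then $q$ and $\iota$ are unchanged, and $r$ is multiplied by $1-\beta$. □

Suppose the target is sustainable, and pass to a subsequence along which $M/(\varepsilon N)\to\gamma_\infty$. Fix $e\in(e_\lambda,B)$, or $e=B$ if $\lambda=0$. Fix $\tau$ and put $T=\lceil\tau/\varepsilon\rceil$. Here $C$ depends only on the stage game.

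*The plan.* Draw $i$ and $t\in\{0,\ldots,T-1\}$ uniformly. Write $g=g_i^t$, $g'=g_i^{t+1}$, $a=a_i^t$ and $y=y_i^t$. Then $\Pr(g>e)\to0$, by Lemma 2 or trivially when $e=B$.

Obtain $s$ and $s'$ by rounding $\min\{g,e\}$ and $\min\{g',e\}$ down to multiples of $\varepsilon^2$. Let $I$ indicate that $g\le e$ and that $i$'s meter is read. For $t=T-1$, instead set $I=0$ and let $s'$ be $i$'s standing on day $0$. Then $s$ and $s'$ have the same law $m$.

Give each standing a level equal to itself, and let $\sigma_s$ be the law of $a$ given $s$. Put

$$k(s,a)=\frac{\Pr(I=1\mid s,a)}\varepsilon,\quad R(s'|s,a,y)=\Pr(s'\mid s,a,y,I=1),\quad F(s,s')=\frac{\Pr(I=0,s'\mid s)}\varepsilon.$$

Given $a$, the load $y$ is independent of $(i,t,\mathcal H_t,I)$. Hence $q(s,s')=\Pr(s'\mid s)/\varepsilon$, and $m$ is invariant. The reading rate is at most $M/(\varepsilon N)$, and the profile tends to $\alpha$ by (10).

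By convexity, the defect is at most the mean of the corresponding errors conditional on $(i,t,\mathcal H_t)$. Rounding contributes at most $C\varepsilon$, and the change at $t=T-1$ at most $C/\tau$. We bound the remaining errors using the original $g'$.

*Promise keeping.* Put $v=(g-e)^+$, $v'=(g'-e)^+$ and $U=E[v'-v\mid i,t,\mathcal H_t]/\varepsilon$. Convexity and (9) give $U\ge-C\mathbf 1\{g>e\}$. Telescoping over $t$ gives $EU\le B/\tau$. Therefore

$$E|U|\le B/\tau+o(1).$$

Since $\min\{g,e\}=g-v$, (9) bounds the conditional promise error by $C\pi_t+v+|U|$.

*Incentives.* If $g>e$, the conditional incentive error is at most $d_{\max}$. If $g\le e$, (9) gives

$$d(a)-d(b)\le C\pi_t+\varepsilon^{-1}(E_b-E_a)\big[I\min\{g',e\}+Iv'+(1-I)g'\big].$$

The first term in brackets is the incentive supplied by the plan. The second contributes at most $C|U|$, by full support and $v=0$. The third is the incentive supplied by the price to an unread consumer.

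To bound it, condition on $\mathcal H_t$, the selected set and its readings. Let $H$ indicate a high price. After averaging over later lotteries, $g_i^{t+1}$ is an affine function of $H$ with slope at most $B$ in absolute value. If $\bar P_i$ is the equilibrium law of an unread load $y_i$, then

$$(E_b-E_a)H=E[H\phi_i(y_i)],\qquad\phi_i=(P_b-P_a)/\bar P_i.$$

For each pair $(a,b)$, the variables $\phi_i(y_i)$ are independent, centered and bounded. Bessel's inequality gives $\sum_i(E[H\phi_i])^2\le C$, summed over unread $i$. The third term therefore contributes at most $C/(\varepsilon\sqrt N)=o(1)$ on average.

The defect is thus at most $C/\tau+o(1)$. Apply Lemma 3 with $1-\beta=e_\lambda/e$. Letting $N\to\infty$, then $\tau\to\infty$ and $e\downarrow e_\lambda$, gives $\Gamma(e_\lambda)\le\gamma_\infty$. □

### *C. Proof of Theorem 3*

*Proof of Lemma 1:* Let $a$ attain the maximum in (4). The value for pattern $0$ is zero, so $a\ne0$. Minimize $\ln E_ae^{\theta X}$ subject to

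$$E_aX=g-d(a),\qquad E_bX\ge g-d(b)\quad(b\ne a).$$

Linear independence makes this problem feasible, and full support makes it coercive. At a minimizer, the Karush–Kuhn–Tucker conditions say that the distribution proportional to $P_ae^{\theta X}$ is $P_z$ for some $z\in Z_a$ supported on tight constraints. Thus $E_zX=g-d(z)$, and

$$\ln E_ae^{\theta X}=\theta(g-d(z))-\mathrm{KL}(P_z\|P_a).$$

This is negative if $d(z)<g$, since $\theta<h(g)$. It is clearly negative if $d(z)>g$. If $d(z)=g<d(a)$, it is negative because $P_z\ne P_a$. Adding a small positive multiple of $\chi_a-\frac12$ makes the incentive constraints strict. □

We now analyze Table II for small $\varepsilon$. Here $C$ depends only on the stage game. The positive constants $c,\zeta$, and those in $O(\cdot)$, may also depend on the choices in Section III-C, but not on $N$ or $\delta$. *Negligible* means $O(\varepsilon^j)$ for every $j$. Assume for now, with $C$ sufficiently large, that

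$$\gamma(\Pi)+C\sqrt\eta/\xi<\gamma_\infty,\qquad\ell(\alpha(\Pi))+C\sqrt\eta<L.\tag{12}$$

*Step 1: Accounts.* On probation, $w<3\xi/2$, so an update has size at most $3\xi/8$. Hence $x'>x_s$, and the exit lottery is well defined. Accounts never exceed $\bar x+\varepsilon\bar X$. The choice of $n$ returns an alarmed account to $(e_1,\bar x]$.

Ignore resets. On a working day, direct substitution in each of the three modes gives

$$Ex'-x=\varepsilon(x-Ed(a)).\tag{13}$$

For every recommendation $a$ and every $b\ne a$, it also gives

$$d(b)-d(a)+\frac{E_bx'-E_ax'}\varepsilon\ge\zeta,\qquad E_bx'-E_ax'=O(\varepsilon).\tag{14}$$

In regular mode the slack is at least $\eta$, by (1) and (6). On holiday it is $d(b)$. On probation it comes from the finitely many applications of Lemma 1.

*Step 2: The cost of the repairs.* On probation the account falls in expectation by at least $c_0\varepsilon$ per working day. A probation thus lasts at most $\xi/(c_0\varepsilon)$ working days on average.

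To count its readings, let $f(w)=-\ln w$ for $w\ge K\varepsilon$, continued by its tangent line below $K\varepsilon$. In either range, a reading changes $f$ by at most $X_x/K+X_x^2/K^2$. The mean of this quantity is at most $-c_0/(2K)$, and pauses only lower $f$. Each round starts at $w=\xi$ and keeps $w\le2\xi$. By optional stopping, it uses at most $2K\ln2/c_0$ readings on average. Each round ends the probation with probability at least $1/2$, so a probation uses at most $C$ readings on average.

Under $m$, the means of $\iota+\eta$ and $\tilde r^-$ are at most $C\eta$, and that of $\tilde r^+$ is at most $2\sqrt\eta$. Also $x_s\ge\sqrt\eta$. A regular day therefore starts a probation with probability at most $C\varepsilon\sqrt\eta/\xi$. It starts a holiday, of mean length $1/\varepsilon$, with probability at most $C\varepsilon\sqrt\eta$.

Let $\mathsf P$ be one consumer's transition kernel without resets, and let $\mathsf K$ include resets. With $\rho=\varepsilon^3$, the law

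$$\mu=\rho\sum_{t\ge0}(1-\rho)^t\,m\mathsf P^t$$

is invariant for $\mathsf K$. Holidays and probations return to the standing from which they began. Hence, under $\mathsf P$ started from $m$, the standing on the $j$th regular day has law $m$, and that day has index at least $j$. Thus $\mu\le m$ on regular states. The contribution of the other states is at most the expected contribution of the excursion following one regular day.

Consequently, under $\mu$ the recommendation law is within $C\sqrt\eta$ of $\alpha(\Pi)$. The reading probability is at most $\varepsilon(\gamma(\Pi)+C\sqrt\eta/\xi)$.

*Step 3: Alarms.* Extend $\theta(x)$ by $\theta_J$ above $\bar x$, and put

$$\psi(x)=\exp\Big(-\frac1\varepsilon\int_x^{\bar x}\theta(u)\,du\Big),\qquad\psi_0=\psi(e_1+\varepsilon\bar X).$$

This increasing function is $O(1)$ on all accounts and exceeds $1$ at alarms. By (8), $N\psi_0$ is negligible.

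An account $x\ge e_1$ is read every working day. Since $\theta$ is nonincreasing, $\psi(x+\varepsilon X)\le\psi(x)e^{\theta(x)X}$. An account below $e_1$ cannot rise above $e_1+\varepsilon\bar X$ in one step. Pauses lower accounts, and resets place them below $e_1$. Lemma 1 therefore gives

$$\mathsf K\psi\le(1-c)\psi+\psi_0.\tag{15}$$

*Step 4: The safeguard.* Let $\mathcal F$ consist of the following functions of a consumer's state: the probability of each recommendation, and the reading probability divided by $\varepsilon$. Let $\mathcal G$ be the set of population states $(\omega_i)$, taken before the pauses, such that

$$\sum_i\psi(\omega_i)\le\varepsilon^{-1/2},\qquad\Big|\frac1N\sum_i\mathsf K^jf(\omega_i)-\mu f\Big|\le\eta\Big(1-\frac\rho2\Big)^j\quad(f\in\mathcal F,\ j\ge0).$$

From every state in $\mathcal G$, leaving $\mathcal G$ in one step has negligible probability. For the first condition, this follows from (15) and the Chernoff bound.

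For the second, $\mathsf K^jf$ has oscillation at most $(1-\rho)^j/\varepsilon$. The current condition with index $j+1$ controls the mean of the next average with index $j$, leaving a margin $\frac12\eta\rho(1-\rho/2)^j$. Hoeffding's inequality bounds the probability of a violation by

$$2\exp\big(-\tfrac12\eta^2N\varepsilon^8(1+j\rho)\big).$$

Since $N\ge\varepsilon^{-10}$, the sum over $j$ is negligible. The same estimates apply to independent draws from $\mu$, because $\mu\psi\le\psi_0/c$. Thus $\mathcal G$ is nonempty, and we start the mechanism in it.

Call a working day *exceptional* if one of the following occurs:

- the price is high;
- more than $M$ meters are selected;
- $\|\alpha^t-\alpha(\Pi)\|>C\sqrt\eta$;
- the next state is outside $\mathcal G$.

Under obedience from a state in $\mathcal G$, this has negligible probability, by Step 2, (12) and Hoeffding's inequality. Call a draw of recommendations *bad* if the conditional probability of an exceptional day exceeds $\varepsilon^4$. By Markov's inequality, bad draws also have negligible probability.

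The center switches permanently to pattern $0$ after a bad draw, an exit from $\mathcal G$, or a selection of more than $M$ meters. In the last case it reads none. After a draw that is not bad, an exceptional day has probability $O(\varepsilon^4)$ even under a unilateral deviation. Here $\alpha^t$ refers to the recommendations, and the bound follows from full support.

*Step 5: True continuation costs.* Fix a state in $\mathcal G$ and a consumer $i$ with account $x$. Let $S$ be $B$ minus $i$'s true continuation cost.

Compare with an ideal process that has no safeguard and never resets $i$. In it, working days cost $d(a)$ and pause days cost $B$. The processes can be coupled to separate with probability $O(\varepsilon^3)$ per working day, and the errors in daily costs are negligible. Their values differ by $O(\varepsilon^2)$.

Index working days by $j\ge0$. Let $n_j$ and $n_j'$ count the pause days caused by $i$ and by the others, respectively, before working day $j$. In the ideal process put

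$$o_j=(1-\delta)E\big[\delta^{j+n_j}(B-d(a_i^j))\big],\qquad D_j=E\delta^{n_j'}.$$

The consumers' chains are independent, so the ideal value of $S$ is $\sum_jo_jD_j$. Equation (13) and the pause update give $\sum_jo_j=B-x$. Also $|o_j|\le C\varepsilon\delta^j$.

By (15), the expected number of alarms immediately before working day $j$ is at most

$$\nu_j=(1-c)^j\varepsilon^{-1/2}+N\psi_0/c.$$

For $T=\lceil\varepsilon^{-2}\rceil$, it follows that

$$1-D_T\le n\varepsilon\sum_{j\le T}\nu_j=O(\varepsilon^{1/2}),\qquad\sum_{j<T}(D_j-D_T)\le n\varepsilon\sum_{j\le T}j\nu_j=O(\varepsilon^{1/2}).$$

Since $\delta^T$ is negligible, uniformly on $\mathcal G$ we have

$$S=D_T(B-x)+O(\varepsilon^{3/2}),\qquad D_T=1-O(\varepsilon^{1/2}).\tag{16}$$

The factor $D_T$ depends only on the other consumers' states.

*Step 6: Incentive compatibility.* On pause days and after the permanent switch, choices do not affect the future, and pattern $0$ is dominant.

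On a working day, condition on a draw of recommendations that is not bad. In the transition of Table II, the others' next states are independent of $i$'s next state and unaffected by $i$'s choice. Apply (16) to the next state. By (14) and Step 4, deviating from $a$ to $b$ raises $i$'s cost by

$$(1-\delta)\Big[d(b)-d(a)+\big(1-O(\varepsilon^{1/2})\big)\frac{E_bx'-E_ax'}\varepsilon+O(\varepsilon^{1/2})\Big]\ge(1-\delta)\big(\zeta-O(\varepsilon^{1/2})\big)>0.$$

By the one-shot deviation principle, the mechanism is IC.

*Step 7: The loss.* The expected number of pause days before working day $T$ is $O(\varepsilon^{-1/2})$. Pause days therefore have vanishing discounted weight, as do days after the permanent switch. The limit superior of the loss is at most $\|\alpha(\Pi)-\alpha\|+C\sqrt\eta$.

Finally, fix a small $\beta>0$. By (7) and Lemma 3, for every $\eta>0$ there is a plan with ceiling $(1-\beta)e_\lambda$, defect at most $\eta$, reading rate at most $\Gamma(e_\lambda)+\eta$, and profile within $\eta+2\beta$ of $\alpha$. Here $\xi=\beta e_\lambda/4$ does not depend on $\eta$. For small $\eta$, both $\sqrt\eta\le\xi$ and (12) hold. Letting $\eta\to0$ and then $\beta\to0$ shows that the infimum of the loss tends to zero. □

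### *D. Proof of Theorem 4*

Invariance and (6) give, for every plan,

$$|E_mg(s)-d(\alpha(\Pi))|\le\text{defect}.\tag{17}$$

*Lower bound.* Take a plan admissible in (7), with $\eta$ small. Put

$$w(s)=e-g(s),\qquad H=8d_{\max}(e-g^*)/g^*,\qquad\varphi=(w-H)^+.$$

By (17), $E_mw\le2(e-g^*)$. Hence $m(w>H)\le g^*/(4d_{\max})$.

Where $w>H$, convexity gives $q\varphi\ge qw\ge-B-|r|$. Invariance then implies

$$\sum_{s:\,w(s)\le H}m(s)(q\varphi)(s)\le g^*/4+\eta.\tag{18}$$

At these standings $\varphi(s)=0$, so every transition contributes nonnegatively to (18).

Take $b=0$ in (6), and let $s'$ be the standing after a reading. Since $0\le w\le H+\varphi$,

$$d(a)\le\iota(s,a)+k(s,a)E_aw(s')\le\iota(s,a)+k(s,a)\big(H+E_a\varphi(s')\big).$$

Average this over $w(s)\le H$ and use (18). We obtain

$$\tfrac34g^*-O(\eta)\le H\gamma(\Pi)+\tfrac14g^*.$$

Letting $\eta\to0$ gives $\Gamma(e)\ge g^*/(2H)$, which is the stated bound.

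*Upper bound.* Let $\alpha^+$ be $\alpha$ conditioned on $a\ne0$, so that $D:=d(\alpha^+)\ge B+c_0$. Put

$$A'=Ad_{\max},\qquad\vartheta=\sqrt{A'/(A'+2c_0)},\qquad\Delta=\tfrac14\min\{g^*,e-g^*\}.$$

For $g_0\in[g^*-2\Delta,g^*+\Delta]$, take standings $j=0,\ldots,J$ with levels and gaps

$$g_j=g_0+\Delta(1-\vartheta^j)\in(0,e],\qquad u_j=g_{j+1}-g_j.$$

Define the plan as follows.

- Standing $0$ recommends $0$ and moves up, without readings, at rate $g_0/u_0$.
- Each standing $j\ge1$ recommends $a\sim\alpha^+$ and moves down, without readings, at rate $(A'/2+D-g_j)/u_{j-1}$.
- For $1\le j<J$, the meter is read at rate $A'/u_j$. A reading $y$ causes an upward move with probability $\chi_a(y)$.

By (1), both errors in (6) vanish at every standing except $J$, where they are bounded. Detailed balance gives

$$\frac{m(j+1)}{m(j)}=\frac{A'/2}{A'/2+D-g_{j+1}}\le\vartheta^2\qquad(1\le j<J).$$

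The defect therefore tends to zero as $J\to\infty$, uniformly in $g_0$, and

$$\gamma(\Pi)\le\sum_{j\ge1}\frac{A'\vartheta^{2(j-1)}}{\Delta(1-\vartheta)\vartheta^j}\le\frac C{e-g^*}.$$

For large $J$, (17) shows that $d(\alpha(\Pi))$ is below $g^*$ at the smallest $g_0$ and above $g^*$ at the largest. By continuity it equals $g^*$ for some $g_0$. The profile is a mixture of pattern $0$ and $\alpha^+$, so it then equals $\alpha$. This proves the upper bound.

The last assertion follows from

$$h(B)(e_\lambda-g^*)\le\Lambda-\lambda\le h(g^*)(e_\lambda-g^*).\qquad\square$$
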